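\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\pos}[1]{\left[#1\right]^{+}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{When Fixed Pricing Dominates Market Pricing for Cloud Services}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abhishek, Kash and Key showed that a fixed price earns a cloud provider more than a hybrid of a fixed price and a spot market, provided that every class of jobs uses the fixed price service in the optimal hybrid. They conjectured that this ranking holds far more widely. We remove their proviso when each class's waiting cost is a common random variable scaled by a nonnegative, nondecreasing affine function of the class's value, and the density $f$ of that variable is, on the relevant range, either constant or decreasing with $-f/f'$ concave. This covers their uniform model and the exponential shape. For arbitrary values and arrival rates, a fixed price is then optimal among all menus of payments and delays that complete every admitted job. When costs are proportional to values, a lottery over fixed prices also reproduces the surplus of every class, and we determine exactly which beta shapes make a fixed price always optimal among such menus. For unrestricted cost distributions and $n$ classes, the worst-case ratio of hybrid revenue to fixed price revenue is exactly $n$.
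\end{abstract}

\section{Introduction}

A cloud provider can sell computing time at a posted price, known as \emph{pay as you go} (PAYG). It can also run a \emph{spot market}, in which jobs bid for priority and accept delays in return for a discount. The spot market attracts jobs that would not pay the posted price, but it also draws away jobs that would.

Abhishek, Kash and Key~\cite{AKK} studied this tradeoff in a queuing model where jobs differ in both value and waiting cost. Their main result~\cite[Theorem 3]{AKK} assumes that every class of jobs uses PAYG at the optimal price of the hybrid system, and concludes that PAYG alone earns strictly more. The assumption excludes the natural reason for opening a spot market, which is to reach classes that PAYG prices out. They conjectured that the ranking extends well beyond their theorem, on the evidence of two-class simulations with uniform, exponential and beta waiting costs. They also found a numerical example, with differently shaped cost distributions in the two classes, where the hybrid is slightly better. So some condition is needed.

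We give a condition that involves only the waiting cost distributions. Our contributions are as follows.
\begin{enumerate}[(i)]
\item Suppose that a job of value $v$ has waiting cost $(\alpha v+\gamma)X$, where $\alpha,\gamma\ge0$. Suppose also that on $(0,1/\alpha)$ the density $f$ of $X$ is constant, or is decreasing with $-f/f'$ concave. We prove that every menu of payments and delays earns the same revenue, class by class, as some lottery over fixed prices (Theorem~\ref{thm:main}). Hence PAYG is optimal for any number of classes, any values and arrival rates, and any queue. The comparison allows reserve prices and artificial delays, though not random rejection of jobs. In particular, it proves the conjecture for the uniform model of~\cite{AKK}.
\item If in addition $\gamma=0$, the lottery also reproduces the surplus of each class (Theorem~\ref{thm:welfare}). For this case, that answers a question of~\cite{AKK} about the tradeoff between revenue and welfare.
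\item For costs $vX$ with $X\sim\mathrm{Beta}(a,b)$, we show that PAYG is optimal among menus for all values and arrival rates if and only if $a\le1\le b$ (Corollary~\ref{cor:beta}).
\item For unrestricted cost distributions, a hybrid in which $\ell$ classes do not use PAYG earns less than $\ell+1$ times the optimal PAYG revenue. This factor is tight for $M/M/k$ spot markets as $k$ grows (Theorem~\ref{thm:ratio}). The theorem of~\cite{AKK} is the case $\ell=0$.
\end{enumerate}

\subsection{Related Work}

Dierks and Seuken~\cite{DS} extend the model of~\cite{AKK} to account for the provider's costs and idle capacity, and give a condition under which a spot market raises profit. We keep the original revenue objective. Af\`eche~\cite{Afeche} shows that deliberately delaying jobs can raise revenue in a queue.

The closest general results come from multidimensional screening. Take the mean service time to be $1$, so that a job with value $v$ and waiting cost $c$ would pay up to $\theta=v-c$ for PAYG. Haghpanah and Hartline~\cite{HH} give a condition under which only the best product should be sold. Here it requires $c/\theta$ to be stochastically nonincreasing in $\theta$. The condition of Yang~\cite{Yang} for costly screening to be useless requires the same of $c$. Under our assumptions, both conditions fail whenever there are two or more classes: as $\theta$ rises past the lowest class value, the jobs with $c$ near zero disappear. Gonczarowski et al.~\cite{GILL} prove that a posted price is optimal in a related model with private outside options, under regularity of the value distribution or a deterministic relation between the two coordinates. We place no condition on the distribution of values.

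Liu, Shan and Wang~\cite{LSW} describe menus of prices and delays by a concave envelope, as we do in Section~\ref{sec:menus}. They show that $n$ freely chosen options can earn up to $n$ times the best fixed price, and that this is tight. Our Theorem~\ref{thm:ratio} uses geometrically spaced types as they do. What it adds is that the gap can arise when delays and payments are the equilibrium outcome of a priority auction.

For one-dimensional types, the representation of a mechanism as a lottery over prices follows from Myerson~\cite{Myerson}. Our two-dimensional representation uses a classical criterion for the concavity of quasi-arithmetic means; see Hardy, Littlewood and P\'olya~\cite[\S3.16]{HLP} and Ben-Tal and Teboulle~\cite{BT}. We include its proof as Lemma~\ref{lem:mean}.

\section{Model}\label{sec:model}

We use the model of~\cite{AKK}, with time measured so that the mean service time is $1$. There are $n$ classes of jobs, with values $v_1>\dots>v_n>0$ and arrival rates $\lambda_i>0$. A job of class $i$ has a private waiting cost $C_i\ge0$ with cdf $F_i$, whose density is positive on $(0,v_i)$. If it has cost $c$, spends expected time $w$ in the system and makes expected payment $\pi$, its payoff is $v_i-cw-\pi$. It may instead balk and receive $0$. Jobs do not observe the queue.

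\medskip\noindent\textbf{PAYG.} Service starts at once and costs $p$ per unit time. The revenue rate and its optimum are
\[
R^{PAYG}(p)=p\sum_i\lambda_iF_i(v_i-p),\qquad R^*=\max_{p\ge0}R^{PAYG}(p)>0 .
\]

\noindent\textbf{The hybrid system.} PAYG runs alongside a $GI/GI/k$ spot market with preemptive priorities. There is no reserve price, and jobs with higher waiting costs obtain higher priority. We use the following description of the equilibrium~\cite[Lemmas 4 and 5, Theorem 2]{AKK}. A job of class $i$ enters the spot market if its cost $c$ is below a cutoff $c_i$, uses PAYG if $c_i\le c\le v_i-p$, and balks otherwise. The cutoffs determine the expected time $w(c)$ spent in the spot market, which decreases strictly to $1$ on $[0,\max_ic_i]$. The cutoffs are the unique solution of the first equation below, and the second gives the spot payments:
\begin{equation}\label{eq:equil}
\int_0^{c_i}w(t)\,dt=\min\{v_i,\,p+c_i\}\quad(1\le i\le n),\qquad m(c)=\int_0^cw(t)\,dt-c\,w(c).
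\end{equation}
We write $R^H(p)$ for the total revenue rate of the hybrid.

\medskip
Our main theorem makes two assumptions.

\begin{assumption}\label{as:scale}
Each $C_i$ is distributed as $\sigma(v_i)X$, where $\sigma(v)=\alpha v+\gamma$ with $\alpha,\gamma\ge0$ not both zero, and $X\ge0$ has cdf $F$ and density $f$.
\end{assumption}

Costs are proportional to values when $\gamma=0$, and independent of values when $\alpha=0$. In the latter case we read $1/\alpha$ as $\infty$.

\begin{assumption}\label{as:shape}
On $(0,1/\alpha)$ the density $f$ is positive and continuously differentiable. On this interval, either $f$ is constant, or $f'<0$ and $-f/f'$ is concave.
\end{assumption}

Assumption~\ref{as:shape} is preserved when densities are multiplied. Indeed, $-f'/f$ is additive over factors, and $(1/\rho_1+1/\rho_2)^{-1}$ is concave when $\rho_1$ and $\rho_2$ are positive and concave. The assumption therefore holds for every density proportional on $(0,1/\alpha)$ to
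\[
x^{a-1}(1-\alpha x)^{b-1}(1+\beta x)^{-r}e^{-\beta'x^s},\qquad 0<a\le1\le b,\quad \beta,\beta',r\ge0,\quad 0<s\le1 .
\]
This includes the exponential and Lomax distributions, and gamma and Weibull distributions with shape at most $1$. For $\alpha=1$ it includes $\mathrm{Beta}(a,b)$ with $a\le1\le b$. The uniform model of~\cite{AKK} is $\sigma(v)=v$ with $X$ uniform on $[0,1]$. Conditioning $C_i$ to lie in $[0,v_i]$ only rescales $\lambda_i$, so such truncations are covered too.

\section{Mechanisms as Menus}\label{sec:menus}

A \emph{menu} is a nonempty set of pairs $(w,\pi)$ with $w\ge1$ and $\pi\ge0$. Each job takes a pair that minimizes $cw+\pi$, or balks. An equilibrium of the hybrid gives a menu, consisting of $(1,p)$ and the pairs obtained by the types that enter the spot market, because any job can imitate any other. The same is true with reserve prices, artificial delays or other scheduling rules, provided that every admitted job is completed and expected payments are nonnegative. A bound for all menus thus applies to all these systems.

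Fix a menu and let $T(c)=\inf(cw+\pi)$, the infimum being over the menu. The function $T$ is nonnegative, concave and continuous on $[0,\infty)$, and $T(c)-c$ is nondecreasing. Up to a null set of costs, a job is served when $T(c)\le v$. Wherever $T$ is differentiable the chosen pair has $w=T'(c)$, so almost every served job pays
\[
m(c)=T(c)-c\,T'_+(c)\ \le\ T(c)-c .
\]
With $m(0)=T(0)$, the function $m$ is nonnegative, nondecreasing and right-continuous. We write $dm$ for the measure that gives $[0,c]$ the mass $m(c)$.

Call $\tau:[0,\infty)\to[0,\infty)$ a \emph{cutoff function} if it is convex and $1$-Lipschitz with $\tau(0)=0$. The menu has the cutoff function given by $\tau(v)=T^{-1}(v)$ for $v\ge T(0)$ and $\tau(v)=0$ otherwise.

Under Assumption~\ref{as:scale}, hold the menu fixed and consider a job with any value $v>0$ and with cost $C=\sigma(v)X$. Its probability of service, expected payment and expected surplus are
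\begin{align}
Q(v)&=F\big(\tau(v)/\sigma(v)\big),\label{eq:Q}\\
R(v)&=\int_{[0,\infty)}\pos{Q(v)-F\big(c/\sigma(v)\big)}dm(c),\label{eq:R}\\
S(v)&=\E\pos{v-T(C)}=\int_0^vF\big(\tau(s)/\sigma(v)\big)\,ds.\label{eq:S}
\end{align}
The last two formulas follow from Fubini's theorem, since their integrands are $\Pr[c\le C\le\tau(v)]$ and $\Pr[T(C)\le s]$. The menu earns $\sum_i\lambda_iR(v_i)$.

We use a subscript $p$ for the menu $\{(1,p)\}$, which is PAYG at price $p$. Thus
\[
Q_p(v)=F\big(\pos{v-p}/\sigma(v)\big),\qquad R_p(v)=p\,Q_p(v).
\]

\section{Menus as Mixtures of Fixed Prices}\label{sec:mix}

In this section Assumptions~\ref{as:scale} and~\ref{as:shape} hold and $\alpha>0$. Replacing $X$ by $\alpha X$ reduces to $\alpha=1$. A job with $X>1$ then always balks, so conditioning on $X\le1$ multiplies $Q$, $R$ and $S$ by the same constant for every menu. We may therefore assume
\begin{equation}\label{eq:norm}
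\sigma(v)=v+\gamma,\qquad F(1)=1 .
\end{equation}
Now $F$ is concave on $[0,\infty)$ and maps $[0,1]$ bijectively onto itself. Let $F^{-1}$ be the inverse of this bijection. For a random variable $Z$ with values in $[0,1]$, define the mean
\[
M(Z)=F^{-1}\big(\E F(Z)\big).
\]

\begin{lemma}\label{lem:mean}
$M$ is concave. Hence its perspective $(Z,s)\mapsto sM(Z/s)$ is jointly concave on $\{s>0,\ 0\le Z\le s\}$.
\end{lemma}

\begin{proof}
If $f$ is constant then $M$ is linear. Otherwise put $\rho=-f/f'$ and $\omega=f\rho=f^2/|f'|$. The right derivative of $\omega\circ F^{-1}$ at $F(x)$ is $\rho'_+(x)-1$, which is nonincreasing. So $\omega\circ F^{-1}$ is concave on $(0,1)$.

By continuity it suffices to consider a segment $Z_t=Z+tH$ with values in a compact subset of $(0,1)$. Let $g(t)=M(Z_t)$. Differentiating $F(g)=\E F(Z_t)$ twice gives
\[
f(g)\,g''=\frac{\big(\E[f(Z_t)H]\big)^2}{\omega(g)}-\E\big[|f'(Z_t)|H^2\big].
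\]
By Cauchy--Schwarz, $(\E[f(Z_t)H])^2\le\E[\omega(Z_t)]\,\E[|f'(Z_t)|H^2]$. By Jensen's inequality, $\E[\omega(Z_t)]\le\omega(g)$. Thus $g''\le0$.
\end{proof}

\subsection{Demand}

Call a function $\Phi$ on $(0,\infty)$ a \emph{mixture} if $\Phi(v)=\int Q_p(v)\,d\xi(p)$ for some nonnegative, locally finite measure $\xi$ on $[0,\infty)$. Mixtures are continuous and form a convex cone.

This cone is closed under finite pointwise limits. To see this, note that $\xi([0,v])\le\Phi(v+1)/Q_v(v+1)$. The measures of a convergent sequence of mixtures therefore have a vaguely convergent subsequence. We can pass to the limit along it because $p\mapsto Q_p(v)$ is continuous with compact support.

The next lemma is the key step. A menu's cutoff is convex in $v$, whereas the mean of the cutoffs of several fixed prices is concave. So a mixture that has matched the menu up to some value can only fall behind afterwards, and adding a new price repairs the shortfall.

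\begin{lemma}\label{lem:demand}
For every cutoff function $\tau$ there is a nonnegative measure $\eta$ on $[0,\infty)$, of mass at most $1$, such that $F(\tau(v)/\sigma(v))=\int Q_p(v)\,d\eta(p)$ for all $v>0$.
\end{lemma}

\begin{proof}
Fix $h>0$ and let $t_j=jh$. We choose weights $\eta_j\ge0$ for the prices $t_j$ inductively. Suppose that $\eta_0,\dots,\eta_{j-1}$ have been chosen and that $\bar z=1-\sum_{l<j}\eta_l\ge0$. For $z\in[0,\bar z]$ let
\[
N_z(v)=\sigma(v)\,F^{-1}\Big(\sum_{l<j}\eta_l\,Q_{t_l}(v)+z\,Q_{t_j}(v)\Big).
\]
Since $0\le N_z(v)\le v$, it extends continuously by $N_z(0)=0$. On $[0,t_j]$ it does not depend on $z$. The induction hypothesis is that $N_0=\tau$ at $t_0,\dots,t_j$, which holds for $j=0$.

If all prices with positive weight are at most $t$, then $N_z$ is concave on $[t,\infty)$. Indeed, there $N_z(v)=\sigma(v)M(Z_v/\sigma(v))$, where $Z_v$ equals $v-t_l$ with probability the weight of $t_l$, and equals $0$ with the remaining probability. Both $Z_v$ and $\sigma(v)$ are affine in $v$, so Lemma~\ref{lem:mean} applies.

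First take $z=0$. If $j=0$ then $N_0\equiv0$. If $j\ge1$ then $N_0-\tau$ is concave on $[t_{j-1},\infty)$ and vanishes at $t_{j-1}$ and $t_j$. In both cases
\[
N_0(t_{j+1})\le\tau(t_{j+1}).
\]
Next take $z=\bar z$. The weights now sum to $1$, so $N_{\bar z}(v)-v\ge-t_j$ on $[t_j,\infty)$. A concave function that is bounded below on such a half-line is nondecreasing. Hence
\[
N_{\bar z}(t_{j+1})\ge\tau(t_j)+h\ge\tau(t_{j+1}).
\]
By continuity, some $z\in[0,\bar z]$ gives $N_z(t_{j+1})=\tau(t_{j+1})$. Taking $\eta_j=z$ completes the induction.

This gives a measure of mass at most $1$ for which the identity holds at all positive multiples of $h$. Let $h\to0$ through powers of $1/2$ and take a vague subsequential limit $\eta$. The identity holds for $\eta$ at every dyadic $v>0$, and then at every $v>0$ by continuity.
\end{proof}

\subsection{Revenue and surplus}

Revenue grows with $v$ for two reasons: more jobs are served, and served jobs move to more expensive options. We show that each effect is a multiple of the demand of another cutoff function.

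\begin{lemma}\label{lem:revenue}
For every menu, $R$ is a mixture.
\end{lemma}

\begin{proof}
Let $y(v)=\tau(v)/\sigma(v)$ and $B_c(v)=\pos{F(y(v))-F(c/\sigma(v))}$. For fixed $v$, $B_c(v)$ is continuous in $c$ with compact support. By \eqref{eq:R}, $R$ is therefore a pointwise limit of finite nonnegative combinations of the functions $B_c$. It suffices to show that each $B_c$ is a mixture. For $c=0$ this is Lemma~\ref{lem:demand}.

Let $c>0$. Put $v_0=T(c)\ge c$, $y_0=c/\sigma(v_0)\in(0,1]$ and $q=F(y_0)$. The function $y(v)=(\tau(v)/v)(v/\sigma(v))$ is nondecreasing, $c/\sigma(v)$ is decreasing, and both equal $y_0$ at $v_0$. Hence
\begin{equation}\label{eq:split}
B_c(v)=\pos{F(y(v))-q}+\pos{q-F(c/\sigma(v))}.
\end{equation}

The first term vanishes if $q=1$. If $q<1$, consider $\psi(z)=F^{-1}(q+(1-q)F(z))$, an increasing bijection from $[0,1]$ to $[y_0,1]$. It is the mean $M$ of a variable equal to $1$ with probability $q$ and to $z$ otherwise, so it is concave by Lemma~\ref{lem:mean}. Let $\zeta_1$ equal $0$ on $[0,y_0]$ and $\psi^{-1}$ on $[y_0,1]$. Then $\zeta_1$ is convex and nondecreasing, and the first term of \eqref{eq:split} is
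\[
(1-q)\,F\big(\tau_1(v)/\sigma(v)\big),\qquad\text{where }\ \tau_1(v)=\sigma(v)\,\zeta_1\big(\tau(v)/\sigma(v)\big).
\]

For the second term let $\zeta_2(x)=F^{-1}(\pos{1-F(x)/q})$ for $x\ge0$. This is convex, because $F$ is concave and $F^{-1}$ is convex and increasing. The second term is
\[
q\,F\big(\tau_2(v)/\sigma(v)\big),\qquad\text{where }\ \tau_2(v)=\sigma(v)\,\zeta_2\big(c/\sigma(v)\big).
\]

The perspectives $(u,s)\mapsto s\,\zeta_i(u/s)$ are jointly convex, and the first is nondecreasing in $u$. As $\tau$ is convex and $\sigma$ is affine, $\tau_1$ and $\tau_2$ are convex. They vanish for $v\le v_0$ and lie between $0$ and $v+\gamma$, so their slopes lie in $[0,1]$. They are thus cutoff functions, and Lemma~\ref{lem:demand} shows that both terms are mixtures.
\end{proof}

To turn this mixture into a lottery we need to bound its mass. We will do so through surplus. The following identity does not use Assumption~\ref{as:shape}.

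\begin{lemma}\label{lem:surplus}
Under \eqref{eq:norm}, every menu satisfies
\[
\frac{S(v)}{\sigma(v)}=s_0+\int_0^v\frac{R(s)+\gamma\,Q(s)}{\sigma(s)^2}\,ds,\qquad\text{where }\ s_0=\lim_{u\downarrow0}\frac{S(u)}{\sigma(u)}\ge0 .
\]
Moreover, $s_0=0$ if $\gamma>0$ or $T(0)>0$.
\end{lemma}

\begin{proof}
For $x\in(0,1]$ let
\[
\varphi_x(s)=\frac{s-T(x\sigma(s))}{\sigma(s)}=1-\frac{\gamma+T(x\sigma(s))}{\sigma(s)},
\]
so that $S(s)/\sigma(s)=\E\pos{\varphi_X(s)}$. The function $\varphi_x$ is locally Lipschitz on $(0,\infty)$, with derivative $(\gamma+m(x\sigma(s)))/\sigma(s)^2\ge0$ almost everywhere. Integrate the derivative of $\pos{\varphi_x}$ over $[u,v]$ and take the expectation over $X$. Up to a null set, $\varphi_X(s)>0$ is the event that the job is served. We obtain
\[
\frac{S(v)}{\sigma(v)}-\frac{S(u)}{\sigma(u)}=\int_u^v\frac{R(s)+\gamma Q(s)}{\sigma(s)^2}\,ds .
\]
Now let $u\downarrow0$. The last claim follows from $S(u)\le\pos{u-T(0)}$.
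\end{proof}

\section{Revenue Comparisons}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:scale} and~\ref{as:shape}, for every menu there is a nonnegative measure $\nu$ on $[0,\infty)$, of mass at most $1$, such that
\begin{equation}\label{eq:main}
R(v)=\int R_p(v)\,d\nu(p)\qquad\text{for all }v>0 .
\end{equation}
Consequently, for any number of classes and any values and arrival rates:
\begin{enumerate}[(i)]
\item no menu earns more than $R^*$;
\item the hybrid system satisfies $R^H(p)<R^*$ at every price $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose first that $\alpha>0$, and normalize as in \eqref{eq:norm}. Lemmas~\ref{lem:demand} and~\ref{lem:revenue} give $Q=\int Q_p\,d\eta$ and $R=\int Q_p\,d\xi$, where $\eta$ has mass at most $1$. We claim that
\begin{equation}\label{eq:mass}
\int p^{-1}\,d\xi(p)\le1,\qquad\text{with }0^{-1}=\infty .
\end{equation}
Given this, $\xi(\{0\})=0$, and $d\nu=p^{-1}d\xi$ satisfies \eqref{eq:main}. We will use the following formula, which comes from the substitution $x=(s-p)/\sigma(s)$. For $j\ge0$ and $p+\gamma>0$,
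\begin{equation}\label{eq:moment}
\int_0^\infty\frac{Q_p(s)}{\sigma(s)^{j+2}}\,ds=\frac{I_j}{(p+\gamma)^{j+1}},\qquad I_j=\int_0^1F(x)(1-x)^j\,dx>0 .
\end{equation}
When $p=\gamma=0$, both sides are infinite.

\medskip\noindent\textbf{Step 1}: $\alpha>0$ and $\gamma=0$.
Since $T(c)\ge c$, we have $S(v)/v\le\E[1-X]=I_0$. By Lemma~\ref{lem:surplus}, $\int_0^\infty R(s)s^{-2}ds\le I_0$. By \eqref{eq:moment} with $j=0$, this is \eqref{eq:mass}.

\medskip\noindent\textbf{Step 2}: $\alpha>0$ and $\gamma>0$.
We compare the menu with the lottery $\eta$. Put $\bar R=\int R_p\,d\eta$ and $\bar S=\int S_p\,d\eta$. Fix $0<s\le v$ and let $\kappa=\sigma(s)/\sigma(v)\le1$. Let $Z=\pos{s-p}/\sigma(s)$ with $p$ drawn from $\eta$, and $Z=0$ with the remaining probability. Then $M(Z)=\tau(s)/\sigma(s)$. Lemma~\ref{lem:mean} and $M(0)=0$ give $M(\kappa Z)\ge\kappa M(Z)$, that is,
\[
\int F\big(\pos{s-p}/\sigma(v)\big)\,d\eta(p)\ \ge\ F\big(\tau(s)/\sigma(v)\big).
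\]
Integrating over $s$ and using \eqref{eq:S} shows that $\bar S(v)\ge S(v)$.

Now apply Lemma~\ref{lem:surplus} to each fixed price, integrate against $\eta$, and subtract the identity for the menu. The terms in $Q$ cancel, leaving
\[
\int_0^v\frac{R(s)}{\sigma(s)^2}\,ds\le\int_0^v\frac{\bar R(s)}{\sigma(s)^2}\,ds\qquad\text{for all }v\in(0,\infty].
\]
The weight $\sigma^{-j}$ is nonnegative and nonincreasing, so it is a nonnegative superposition of indicators of intervals starting at $0$. Hence $\int_0^\infty R\,\sigma^{-j-2}\le\int_0^\infty\bar R\,\sigma^{-j-2}$ for every $j\ge0$. By \eqref{eq:moment},
\[
\int\frac{d\xi(p)}{(p+\gamma)^{j+1}}\le\int_{(0,\infty)}\frac{p\,d\eta(p)}{(p+\gamma)^{j+1}} .
\]
Multiply by $\gamma^j$ and sum over $j=0,1,2,\dots$. Since $\sum_j\gamma^j(p+\gamma)^{-j-1}=p^{-1}$, we get $\int p^{-1}d\xi\le\eta((0,\infty))\le1$.

\medskip\noindent\textbf{Step 3}: $\alpha=0$.
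Keep the menu and $X$ fixed and use the scale $\sigma_\epsilon(v)=\epsilon v+\gamma$. Assumption~\ref{as:shape} holds on $(0,1/\epsilon)$, so Step 2 gives a measure $\nu_\epsilon$. Fix $v$ and let $\epsilon\downarrow0$. The left side of \eqref{eq:main} converges by \eqref{eq:R} and bounded convergence. The integrands on the right converge uniformly in $p$ and vanish for $p\ge v$. So any vague subsequential limit of the $\nu_\epsilon$ satisfies \eqref{eq:main}.

\medskip\noindent\textbf{Step 4}: The comparisons.
Summing \eqref{eq:main} over the classes gives
\begin{equation}\label{eq:sum}
\sum_i\lambda_iR(v_i)=\int R^{PAYG}(t)\,d\nu(t)\le R^*,
\end{equation}
which is (i). For (ii), note that $R^H(0)=0$, and let $p>0$. By \eqref{eq:equil} the cutoffs are positive, $T(0)=0$, and $m(c)>0$ for all $c>0$. Thus $R(v)>0$ for every $v>0$, and \eqref{eq:main} forces $\nu((0,v))>0$. For small $v$ and all $t<v$ we have $R^{PAYG}(t)\le v\sum_i\lambda_i<R^*$. So the inequality in \eqref{eq:sum} is strict.
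\end{proof}

The uniform model shows the idea in its simplest form. There $R(v)=\tau(v)-\frac2v\int_0^v\tau(s)\,ds$, which is linear in $\tau$. Every cutoff function can be written as $\int\pos{v-p}d\nu(p)$, and this $\nu$ is the required lottery. For other shapes revenue is not linear in $\tau$, and the concavity of $M$ takes the place of linearity.

\section{Welfare Analysis}

The welfare of a menu is the value of the served jobs less their waiting costs, which equals $\sum_i\lambda_i(R(v_i)+S(v_i))$. Abhishek et al.\ observed in an example that PAYG offers a better tradeoff between revenue and welfare than the hybrid, and asked for a theoretical account. We give one for proportional costs.

\begin{theorem}\label{thm:welfare}
Suppose that Assumptions~\ref{as:scale} and~\ref{as:shape} hold with $\gamma=0$. For every menu there is a lottery over fixed prices under which each class has the same expected payment and the same expected surplus as under the menu. In particular, every linear combination of revenue and welfare is maximized over all menus by a single fixed price.
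\end{theorem}

\begin{proof}
Normalize as in \eqref{eq:norm}, and let $\nu$ be the measure on $(0,\infty)$ from Step 1 above. Add an atom of mass $s_0/I_0$ at price $0$ to obtain $\nu'$. Since $R_0=0$, equation \eqref{eq:main} still holds. We have $S_0(v)/v=I_0$, and $S_p(v)/v=\int_0^vR_p(s)s^{-2}ds$ for $p>0$. Lemma~\ref{lem:surplus} therefore gives $S=\int S_p\,d\nu'$.

As $v\to\infty$, $S_p(v)/v$ increases to $I_0$ for every $p$, while $S(v)/v\le I_0$. So $\nu'$ has mass at most $1$. Put the remaining probability on the price $v_1$, at which almost no job buys. Revenue and welfare under the menu are then averages of their PAYG values with respect to one probability measure, which gives the last claim.
\end{proof}

\section{Relaxing Model Assumptions}

\subsection{Other Cost Shapes}

A common shape is not sufficient for Theorem~\ref{thm:main}(i). The next result is proved in Appendix~\ref{app:converse}.

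\begin{theorem}\label{thm:converse}
Let $C_i$ be distributed as $v_iX$, where $X\in[0,1]$ has a density $f$ that is positive and continuous on $(0,1)$. Suppose that $f(x)\to0$ as $x\downarrow0$, or that $f(x)\to\infty$ as $x\uparrow1$. Then for some finite collection of values and arrival rates, a menu consisting of PAYG and one delayed option earns more than $R^*$.
\end{theorem}

The $\mathrm{Beta}(a,b)$ density tends to $0$ at $0$ when $a>1$, and to $\infty$ at $1$ when $b<1$. In all other cases it satisfies Assumption~\ref{as:shape} with $\alpha=1$. So our condition is exact within this family.

\begin{corollary}\label{cor:beta}
Let $C_i/v_i\sim\mathrm{Beta}(a,b)$ for every class. PAYG is optimal among menus for all finite collections of values and arrival rates if and only if $a\le1\le b$.
\end{corollary}

The menu in Theorem~\ref{thm:converse} uses a fixed artificial delay. We do not claim that a priority auction beats PAYG for each of these shapes.

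\subsection{Unrestricted Cost Distributions}

We now drop both assumptions and return to the hybrid system.

\begin{theorem}\label{thm:ratio}
Suppose that exactly $\ell$ of the $n$ classes do not use PAYG in the hybrid at price $p$. Then
\[
R^H(p)<\min\{\ell+1,\,n\}\,R^*.
\]
Conversely, for all $n,k\ge1$ and every $r<1+(n-1)\frac{k}{k+1}$, there are an instance with $n$ classes and an $M/M/k$ spot market, and a price $p$, for which $\ell=n-1$ and $R^H(p)>rR^*$. Hence the supremum of $R^H(p)/R^*$ over prices and instances with $n$ classes is exactly $n$.
\end{theorem}

\begin{proof}
Group together the classes that use PAYG. Their served jobs pay at most $p$, and all of them would buy at the fixed price $p$. Make each other class $i$ a group of its own. Here $T(c_i)=v_i$. The served jobs have $c\le c_i$ and pay $m(c)\le T(c)-c\le v_i-c_i$, and all of them would buy at the fixed price $v_i-c_i$.

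Each group thus yields at most $R^*$. The inequality is strict, because either the group pays nothing or its jobs with $c$ near $0$ pay less than the comparison price. There are $\min\{\ell+1,n\}$ groups. The instances for the converse are constructed in Appendix~\ref{app:ratio}.
\end{proof}

\section{Discussion and Future Work}

Under Assumptions~\ref{as:scale} and~\ref{as:shape}, a provider who seeks revenue loses nothing by offering PAYG alone, even when the optimal price excludes whole classes. Without those assumptions, the small gains seen numerically in~\cite{AKK} are far from the worst case, and a spot market can multiply revenue by nearly the number of classes.

We have kept the linear waiting costs, unlimited PAYG capacity and costless service of the original model. Within it, two questions remain. The first is whether Theorem~\ref{thm:main}(i) extends to classes with different shapes, for example when each $C_i/v_i$ satisfies Assumption~\ref{as:shape} on $(0,1)$ and these ratios decrease with $v_i$ in the likelihood ratio order. The second is which of the shapes in Theorem~\ref{thm:converse} allow a priority auction to beat PAYG.

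\appendix

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

For $B>1$ consider the menu $\{(2,1),(1,B)\}$, and let $v_0=2B-1$. Jobs prefer the delayed option when $c<B-1$, so
\begin{equation}\label{eq:two}
R(v)=\begin{cases}
0,& v\le1,\\[2pt]
F\big(\frac{v-1}{2v}\big),&1\le v\le v_0,\\[2pt]
B\,F\big(1-\frac Bv\big)-(B-1)\,F\big(\frac{B-1}{v}\big),& v\ge v_0 .
\end{cases}
\end{equation}
Suppose, for a contradiction, that none of these menus ever earns more than $R^*$.

\medskip\noindent\textbf{Step 1}: Each menu is reproduced by a lottery.
Fix $B$ and a finite set $V$ of values. As $\nu$ ranges over the probability measures on $[0,\max V]$, the vectors $(\int R_p(v)\,d\nu)_{v\in V}$ form a compact convex set. One of them dominates $(R(v))_{v\in V}$. Otherwise a separating hyperplane would give rates $\lambda_v\ge0$ at which the menu beats every fixed price.

Let $V$ increase to the positive rationals and take a vague subsequential limit. This gives a measure $\nu$ of mass at most $1$ with $R(v)\le\int R_p(v)\,d\nu$ for rational $v$, and so for all $v>0$ by continuity.

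Integrate this inequality against $v^{-2}dv$. Since $S_B\le S\le S_0$, we have $S(v)/v\to I_0$ as $v\to\infty$. By Lemma~\ref{lem:surplus} the left side integrates to $I_0$. By \eqref{eq:moment}, which does not use Assumption~\ref{as:shape}, the right side integrates to $I_0\,\nu((0,\infty))\le I_0$. Both sides are continuous, so they agree everywhere. As $R(1)=0$, the measure $\nu$ has no mass in $(0,1)$. Thus
\begin{equation}\label{eq:forced}
R(v)=\int_{[1,\infty)}p\,F\big(\pos{1-p/v}\big)\,d\nu(p)\qquad\text{for all }v>0 .
\end{equation}

\noindent\textbf{Step 2}: The case $f(0+)=0$.
The integrand in \eqref{eq:forced} is then continuously differentiable in $v$. For $v>1$ its derivative is bounded, uniformly in $p$, by $\sup_{(0,1-1/v]}f$, which is locally bounded in $v$. So $R$ is differentiable at $v_0$. But with $y_0=(B-1)/v_0$, the left and right derivatives of \eqref{eq:two} at $v_0$ are
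\[
\frac{f(y_0)}{2v_0^2}\qquad\text{and}\qquad\frac{\big(B^2+(B-1)^2\big)f(y_0)}{v_0^2},
\]
and these differ.

\medskip\noindent\textbf{Step 3}: The case $f(1-)=\infty$.
Take $u\ge4$ and $B=u+1$, so that $2u\le v_0$. Equation \eqref{eq:forced} at $v=2$ gives $\nu([1,2])\ge F(1/4)/2$. The integrand is nondecreasing in $v$, so keeping only the prices in $[1,2]$ yields
\[
R(2u)-R(u)\ \ge\ \frac{F(1/4)}{2}\cdot\frac1{2u}\inf_{[1-2/u,\,1)}f .
\]
On the other hand, \eqref{eq:two} gives $R(2u)-R(u)\le\frac1{4u}\max_{[1/4,1/2]}f$. The two bounds are incompatible for large $u$. \qed

\section{The Instances for Theorem~\ref{thm:ratio}}\label{app:ratio}

\textbf{Step 1}: The queue.
Let $D(x)$ be the mean number of jobs not in service in an $M/M/k$ queue with arrival rate $x$ and unit service rate, and let $d=D'$. By Erlang's formula, $D$ is a rational function with a zero of order $k+1$ at $0$. So as $x\downarrow0$,
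\begin{equation}\label{eq:erlang}
\frac{D(x)}{x\,d(x)}\to\frac1{k+1},\qquad\text{and}\qquad\frac{d(x')}{d(x)}\to1\ \text{ whenever }\ \frac{x'}x\to1 .
\end{equation}
Let $\Lambda(c)$ be the arrival rate of spot jobs with cost above $c$. These jobs preempt all others, so they form an $M/M/k$ queue with mean population $\Lambda(c)+D(\Lambda(c))$. Differentiating Little's law gives $w(c)=1+d(\Lambda(c))$. Put $U(c)=\int_0^cd(\Lambda(t))\,dt$. By \eqref{eq:equil}, a spot job pays $U(c)-c\,d(\Lambda(c))$.

\medskip\noindent\textbf{Step 2}: The instance.
We choose the cutoffs first and the values afterwards. For small $\epsilon>0$ put
\[
\lambda_i=\epsilon^{\,n+1-i},\qquad a_1=\epsilon\lambda_1,\qquad a_i=\lambda_i\ \ (i\ge2),\qquad c_i=\frac1{\lambda_i\,d(a_i)} .
\]
Then $c_1>\dots>c_n$, and $c_{i+1}/c_i\to0$ as $\epsilon\to0$. For small $\delta>0$, let $C_i$ be a mixture of uniform distributions with the following weights:
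\begin{itemize}
\item $(1-2\delta)\,a_i/\lambda_i$ on $[c_i-\delta,c_i]$, and $\delta$ on $[0,c_i]$;
\item $(1-2\delta)(1-a_i/\lambda_i)$ on $[c_i,c_i+\delta]$, and $\delta$ on $[c_i,v_i]$.
\end{itemize}
With cutoffs $c_i$, the functions $\Lambda$ and $U$ depend only on the first line, which does not involve $v_i$. We may therefore define
\[
p=U(c_1),\qquad v_1=c_1+p+\delta,\qquad v_i=c_i+U(c_i)\quad(i\ge2).
\]
The values decrease in $i$, each density is positive on $[0,v_i]$, and the queue is stable for small $\epsilon$. The cutoffs satisfy \eqref{eq:equil}, so they form the equilibrium at price $p$. Only class $1$ uses PAYG, so $\ell=n-1$.

\medskip\noindent\textbf{Step 3}: The limit $\delta\to0$.
Let $A_i=a_1+\dots+a_i$ and $c_{n+1}=0$. Then
\[
U(c_i)\to u_i=\sum_{j\ge i}(c_j-c_{j+1})\,d(A_j).
\]
The PAYG revenue from class $1$ tends to $(1-\epsilon)\lambda_1u_1$. For $i\ge2$, as $c$ crosses $[c_i-\delta,c_i]$, the rate $\Lambda(c)$ falls in the limit from $A_i$ to $A_{i-1}$. Integrating the spot payment over these jobs gives $\lambda_iu_i-c_i(D(A_i)-D(A_{i-1}))$ in the limit. Hence
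\[
\liminf_{\delta\to0}R^H(p)\ \ge\ (1-\epsilon)\lambda_1u_1+\sum_{i\ge2}\big(\lambda_iu_i-c_iD(A_i)\big).
\]
Except with probability $2\delta$, the net value $v_i-C_i$ is within $2\delta$ of $U(c_i)$. The values stay bounded as $\delta\to0$, and $u_1>\dots>u_n$. Thus
\[
\limsup_{\delta\to0}R^*\ \le\ \max_i\,u_i\,(\lambda_1+\dots+\lambda_i).
\]

\noindent\textbf{Step 4}: The limit $\epsilon\to0$.
Now $A_i/a_i\to1$. By \eqref{eq:erlang}, the $j$th term of $u_i$ is $(1+o(1))/\lambda_j$, so $\lambda_iu_i\to1$. Likewise $c_iD(A_i)\to1/(k+1)$ for $i\ge2$. The upper bound on $R^*$ tends to $1$, and the lower bound on $R^H(p)$ tends to $1+(n-1)\frac{k}{k+1}$. Choosing first $\epsilon$ and then $\delta$ small enough gives $R^H(p)>rR^*$. \qed

\end{document}
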